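# Online Change Rate Learning for Functional Data: Surpassing the Offline Kernel Estimator and Attaining the Gaussian Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Yu, Tong, and Wang (2026) estimate the first derivatives of the mean and covariance functions from streaming functional data. With $L$ stored sets of statistics, they bound the efficiency relative to the offline local quadratic estimator from below by about $1-0.26/L$. We show that this offline benchmark can be surpassed in one pass. We assume random observation times, independent homoscedastic noise, four moments, and numbers of measurements per subject that are either sparse or regularly growing. At interior points, off the diagonal for the covariance, our estimators are asymptotically normal with the offline bias and no larger variance. For Gaussian data and bandwidths that do not undersmooth, no regular estimator with this bias has a smaller asymptotic variance, even with the full data. The relative efficiency, computed from the leading terms of the integrated squared error, exceeds one for non-dense and semi-dense data. For the covariance under sparse sampling, this strict inequality assumes Gaussian data.

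**Keywords:** Change rate; Information bound; Online learning; Streaming functional data; Within-subject correlation

## 1. Introduction

### 1.1. Offline Estimation and Within-Subject Correlation

Derivatives of the mean function $\mu$ and the covariance function $\gamma$ are usually estimated by pooling all measurements and fitting a local polynomial (Liu and Müller 2009; Dai, Müller, and Tao 2018). Pooling treats each subject's deviation from the mean as noise. The local variance of the mean estimator is therefore proportional to $\gamma(t,t)+\sigma^2$, where $\sigma^2$ is the error variance. The weighting schemes of Zhang and Wang (2016, 2018) retain this factor, as does the control variate estimator of Kassi and Patilea (2025). Berger and Holzmann (2025) give near-optimal rates for mean derivatives on a common grid.

For clusters of bounded size, Wang (2003) reduced the variance of kernel regression by using the other measurements of the same subject. Chen, Fan, and Jin (2008) obtained linear minimax efficiency in that setting. Li (2011) and Cheng, Honda, and Li (2016) used nonparametric working covariances in semiparametric regression, and Xiao et al. (2018) used correlation weights to smooth raw covariances. These methods are offline. We know of no attainable variance bound for the covariance derivative, or for either derivative across the transition from sparse to dense random designs.

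### 1.2. Online Kernel Learning

Kong and Xia (2019) quantified the efficiency lost by recursive smoothers. Yang and Yao (2023) reduced the loss to $O(1/L)$ with $L$ candidate bandwidths. Kong et al. (2026) extended that method to derivatives. Their Theorems 1 and 2 give asymptotic normality. Their Theorem 4 gives the efficiency bound $(1+0.2596L^{-1}+0.0030L^{-2})^{-1}$ for the mean and a similar bound for the covariance. All these comparisons take the pooled offline smoother as the goal.

Under the assumptions summarized in the abstract, we improve those three theorems as follows.

- We construct one-pass estimators with the offline bias and reduced variance (Theorems 1 and 2). When the number of measurements per subject grows regularly, however slowly, $\gamma(t,t)+\sigma^2$ is replaced by $\sigma^2$. The corresponding factor for the covariance becomes $\sigma^4$.
- For Gaussian data and bandwidths that do not undersmooth, these variances are the smallest possible among regular estimators with that bias (Theorem 3).
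- We compute the limiting relative efficiencies (Theorem 4). For the mean with growing but non-dense sampling, the limit is $\{1+\sigma^{-2}\int\gamma(t,t)\,dt\}^{4/7}$.

Three ingredients are borrowed. Our sparse mean estimator is a one-pass derivative version of the idea of Wang (2003). Subtracting a prediction and adding back its average is the augmentation device of Robins, Rotnitzky, and Zhao (1994). Accumulating statistics before they are needed follows Yang and Yao (2023) and Quan and Lin (2024).

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. The supplementary material contains the assumptions and all proofs.

## 2. New Method for Online Change Rate Learning

### 2.1. Model and Stored Statistics

Number the subjects in order of arrival, and let $N$ be their number after the current block. We observe $(T_{ij},Y_{ij})$, where
$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad X_i=\mu+\Phi_i,\qquad j=1,\dots,m_i .$$
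The times have density $f$ on $[0,1]$, and $\Phi_i$ is centered with covariance $\gamma$. Put
$$S_0=N,\qquad S_j=\sum_{i\le N}m_i(m_i-1)\cdots(m_i-j+1),\qquad \bar m=S_1/N.$$
The counts $m_i\ge2$ are nonrandom and follow one of two designs, known to the user.

- **(S) Sparse.** The empirical distribution of $m_1,\dots,m_N$ converges to a law $\pi$, and each of its moments stays bounded.
- **(G) Growing.** We have $m_i\to\infty$, and $m_i\le Cm_{i'}$ whenever $i\le 2i'$.

Design (G) includes $m_i\asymp i^a$ for every $a>0$. It thus includes non-dense, semi-dense and ultra-dense data, for which $\bar m/N^{3/4}$ tends to zero, a positive constant and infinity, respectively.

All our estimators are built from one operation. Suppose that each item, which is a measurement or an ordered pair of measurements, has a location, a weight $w$ and a response $R$. Fix a bandwidth $h$ and a kernel $W$. For a location $u$ near $t$, let $x=(u-t)/h$ and $z(x)=(1,x,x^2)^\top$. Summing over items, define
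$$P=\sum wW(x)z(x)z(x)^\top,\quad q=\sum RW(x)z(x),\quad \operatorname{slope}_t[R;w]=h^{-1}e_2^\top P^{-1}q. \tag{1}$$
For locations near $(s,t)$, define $\operatorname{slope}_{s,t}$ in the same way, with the product kernel and $z(x)=(1,x_1,x_2,x_1^2,x_2^2,x_1x_2)^\top$. A fit with singular $P$ is set to zero. We call $[t-h,t+h]$ the *window* at $t$.

An *accumulator* stores such sums for one bandwidth. Let $h_N$ be the target bandwidth, $\eta_1>\eta_2>\cdots$ a grid tending to zero, and $\Lambda_N>1$.

**Algorithm 1.** When subject $N$ arrives:

1. Open an accumulator for each grid value that has entered $(h_N/\Lambda_N,h_N]$. Discard those that have left.
2. An accumulator opened at subject $n$ computes its pilots from subjects $n<i\le2n$. It makes the choice in Section 2.3 from subjects $2n<i\le3n$. It adds every later subject to its sums.
3. Report from the accumulator with the largest bandwidth, denoted by $h$.

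In the *fixed schedule*, $\Lambda_N=\Lambda$ and $\eta_r=\Lambda^{-r/L}$, so exactly $L$ accumulators are stored. In a *growing schedule*, $\eta_{r+1}/\eta_r\to1$, $\Lambda_N\uparrow\infty$ and $\Lambda_N=O(\log N)$. The number stored can then grow as slowly as desired.

From now on, $n$ is the opening time of the reported accumulator. Its *main sample* consists of the subjects $3n<i\le N$.

### 2.2. Change Rate of the Mean Function

Subtracting a constant does not change a slope. We can therefore subtract from each measurement a prediction of $X_i(t)$ made from other measurements, without introducing bias.

**Design (S).** Divide $[0,1]$ into $B_n$ equal bins, where $B_n\to\infty$ and $B_n\le\log n$. Use the first two measurements of each pilot subject to form three pilots.

- The step function $\nu$ is the binwise average of $Y_{i1}$.
- For $\check\gamma$, take the cellwise average of $Y_{i1}Y_{i2}$ and subtract $\nu\otimes\nu$. Symmetrize this matrix and add the smallest nonnegative multiple of the identity that makes it positive semidefinite.
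- The variance $\check\sigma^2$ is the larger of $1/B_n$ and the average of $Y_{i1}^2-\nu^2(T_{i1})-\check\gamma(T_{i1},T_{i1})$.

For measurement $j$ of a subject, replace $T_j$ by $t$. With these modified times, let $\check\Omega$ be the inverse of $(\check\gamma(T_k,T_l))_{k,l}+\check\sigma^2\mathrm{Id}$, and let $r_k=Y_k-\nu(T_k)$. Using the original $T_j$ as the location, set
$$\tilde\mu^{(1)}(t)=\operatorname{slope}_t\big[(\check\Omega r)_j;\ \check\Omega_{jj}\big]. \tag{2}$$

**Design (G).** Reserve the first $M=\lfloor m_n^{1/2}\rfloor$ measurements of each subject for prediction, and put $\rho=M^{-1/4}$. Let $\bar Y_i^+$ and $\bar Y_i^-$ average the reserved measurements in $(t,t+\rho]$ and $[t-\rho,t)$, with an empty average equal to zero. Define
$$\check X_i(t)=\bar Y_i^+,\qquad \check X_i'(t)=(\bar Y_i^+-\bar Y_i^-)/\rho .$$
The other $k_i=m_i-M$ measurements are the items. Subjects with $k_i<2$ are skipped, which affects only finitely many accumulators.

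Let $S_j^*$ be $S_j$ computed from the $k_i$ of the main sample; under (S), take $k_i=m_i$. With $c_i=1/S_0^*-k_i/S_1^*$, set
$$\tilde\mu^{(1)}(t)=\operatorname{slope}_t\big[Y_{ij}-\check X_i(t);1\big]+\sum_i c_i\check X_i'(t). \tag{3}$$
The last term needs two running sums. It makes the random curves enter with equal weight per subject, while the errors keep equal weight per measurement.

### 2.3. Change Rate of the Covariance Function

Fix $s\ne t$. On the windows at $s$ and $t$, let $\nu$ be the ordinary local quadratic polynomials fitted to the pilot sample with bandwidth $h$. Under (S), keep the step function elsewhere. Put $r_{ij}=Y_{ij}-\nu(T_{ij})$.

**Design (S).** For an ordered pair $j\ne l$, form $\check\Omega$ with $(T_j,T_l)$ replaced by $(s,t)$, and put
$$w_{jl}=\check\Omega_{jj}\check\Omega_{ll}+\check\Omega_{jl}^2,\qquad R_{jl}=(\check\Omega r)_j(\check\Omega r)_l-\check\Omega_{jl}.$$
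Let $R^\circ_{jl}$ be $R_{jl}$ with $r_l$ set to zero. The adjusted estimator is
$$\operatorname{slope}_{s,t}[R_{jl};w_{jl}]-\operatorname{slope}_s[R^\circ_{jl};w_{jl}]. \tag{4}$$
Both fits run over all ordered pairs, with locations $(T_j,T_l)$ and $T_j$, respectively.

We add a safeguard for non-Gaussian data. Take the pairs from subjects $2n<i\le3n$ whose location lies in the product of the windows. Compare $\operatorname{ave}(R_{jl}^2)/\{\operatorname{ave}(w_{jl})\}^2$ with the sample variance of $r_jr_l$. If the first is smaller, $\tilde\gamma^{(1,0)}(s,t)$ is (4). Otherwise it is $\operatorname{slope}_{s,t}[r_jr_l;1]$.

**Design (G).** Put $\check\Phi_i=\check X_i-\nu$ and $\check\Phi_i'=\check X_i'-\nu'$, and set
$$\begin{aligned}\tilde\gamma^{(1,0)}(s,t)={}&\operatorname{slope}_{s,t}\big[\{r_{ij}-\check\Phi_i(s)\}\{r_{il}-\check\Phi_i(t)\};1\big]\\&+\operatorname{slope}_s\big[\{r_{ij}-\check\Phi_i(s)\}\check\Phi_i(t);1\big]+\sum_ic_i\check\Phi_i'(s)\check\Phi_i(t).\end{aligned}\tag{5}$$
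The first fit runs over ordered pairs of unreserved measurements, and the second over single unreserved measurements.

Each accumulator stores $O(1)$ numbers per evaluation point. Under (S), it also stores $O(B_n^2)$ numbers shared by all points, and $B_n$ may grow arbitrarily slowly. No past measurement is retained.

## 3. Theoretical Results

Let $\alpha=\int x^2W$, $\beta=\int x^4W$, $\kappa_1=\alpha^{-2}\int x^2W^2$ and $\kappa_2=\kappa_1\int W^2$. The bias coefficients of local quadratic smoothing are
$$b_\mu=\frac{\beta}{6\alpha}\mu^{(3)}(t),\qquad b_\gamma=\frac{\beta}{6\alpha}\gamma^{(3,0)}(s,t)+\frac\alpha2\gamma^{(1,2)}(s,t).$$
With independent errors $\epsilon,\epsilon'$, define
$$\begin{gathered}v_1=\operatorname{Var}[\{\Phi(s)+\epsilon\}\{\Phi(t)+\epsilon'\}],\\ v_2=\operatorname{Var}[\{\Phi(s)+\epsilon\}\Phi(t)],\qquad v_3=\operatorname{Var}\{\Phi'(s)\Phi(t)\}.\end{gathered}$$

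For design (S), draw $m\sim\pi$. Let $r$ be the vector of centered measurements of a subject, and $\Omega$ its inverse covariance matrix given the times. At the times $(t,T_2,\dots,T_m)$, put
$$I(t)=E(m\,\Omega_{11})/E(m).$$
At the times $(s,t,T_3,\dots,T_m)$, put
$$J=\frac{E\{m(m-1)(\Omega_{11}\Omega_{22}+\Omega_{12}^2)\}}{E\{m(m-1)\}},\qquad \tilde J=\frac{E[m(m-1)\{(\Omega r)_1(\Omega r)_2-\Omega_{12}\}^2]}{E\{m(m-1)\}},$$
and $v=\min(\tilde J/J^2,v_1)$. Under (G), we set $I=\sigma^{-2}$ and $v=\sigma^4$.

The number $1/\Omega_{11}$ is the residual variance of the first measurement after linear prediction from the others. Hence $1/I(t)<\gamma(t,t)+\sigma^2$ whenever $\gamma(t,t)>0$.

We call the data *Gaussian* if $\Phi$ and $\epsilon$ are Gaussian. In that case $\Omega r\sim N(0,\Omega)$ given the times, so $\tilde J=J$. Under (S) we then have
$$v=1/J\le\{\gamma(s,s)+\sigma^2\}\{\gamma(t,t)+\sigma^2\}=v_1-\gamma^2(s,t). \tag{6}$$

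### 3.1. Asymptotic Normality

**Theorem 1.** Suppose that Assumptions 1–4 in Section S1 hold and a growing schedule is used. Fix $t\in(0,1)$, with $\gamma^{(1,1)}(t,t)>0$ under (G). Define
$$V_\mu=\begin{cases}\dfrac{\kappa_1}{f(t)I(t)S_1h^3}&\text{under (S)},\\[2ex] \dfrac{\kappa_1\sigma^2}{f(t)S_1h^3}+\dfrac{\gamma^{(1,1)}(t,t)}{N}&\text{under (G)}.\end{cases}$$
If $h^4=O(V_\mu)$, then
$$V_\mu^{-1/2}\{\tilde\mu^{(1)}(t)-\mu^{(1)}(t)-b_\mu h^2\}\xrightarrow{d}N(0,1).$$

**Theorem 2.** Suppose that Assumptions 1–4 hold and a growing schedule is used. Fix $s\ne t$ in $(0,1)$, with $v_3>0$ under (G). Define
$$V_\gamma=\begin{cases}\dfrac{\kappa_2v}{f(s)f(t)S_2h^4}&\text{under (S)},\\[2ex] \dfrac{\kappa_2\sigma^4}{f(s)f(t)S_2h^4}+\dfrac{\kappa_1\sigma^2\gamma(t,t)}{f(s)S_1h^3}+\dfrac{v_3}{N}&\text{under (G)}.\end{cases}$$
If $h^4=O(V_\gamma)$, then
$$V_\gamma^{-1/2}\{\tilde\gamma^{(1,0)}(s,t)-\gamma^{(1,0)}(s,t)-b_\gamma h^2\}\xrightarrow{d}N(0,1).$$

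Neither theorem assumes Gaussian data. Under (G), the last term of each variance is that of a sample mean computed from fully observed, noiseless curves.

### 3.2. Optimality for Gaussian Data

Variances can only be compared at a given bias. Let $D\mu$ and $D\gamma$ be the population local quadratic slopes at bandwidth $h$, defined in Section S2. Each equals the target derivative plus the smoothing bias of the offline estimator.

A *local sequence* is a sequence of models $(\mu_N,\Phi_N)$ with the same design and error law such that:

- $\mu_N$ and $\gamma_N$ are bounded in $C^3$;
- $\mu_N\to\mu$ uniformly;
- $\Phi_N\to\Phi$ in $C^1([0,1];L^4)$ under some coupling.

In the spirit of Hájek (1970), call an estimator $\hat\theta_N$ of the mean derivative *regular with limit $Q$* if
$$V_\mu^{-1/2}(\hat\theta_N-D\mu_N)\xrightarrow{d}Q$$
along every Gaussian local sequence. For the covariance derivative, use $V_\gamma$ and $D\gamma_N$. The estimator may be any function of the full data.

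**Theorem 3.** Suppose that the data are Gaussian. For the mean, assume the conditions of Theorem 1 and $\liminf S_1h^7>0$. For the covariance, assume the conditions of Theorem 2 and $\liminf\min(S_1h^7,S_2h^8)>0$. In each case, the limit $Q$ of every regular estimator has variance at least one. The estimator of Section 2 is regular with $Q=N(0,1)$.

The bandwidth conditions exclude undersmoothing, and the bandwidths in Theorem 4 satisfy them. For deciding the direction of change from non-dense data, the restriction to regular estimators can also be removed.

**Corollary 1.** Assume the setting of Theorem 1 with Gaussian data, $\bar m=o(N^{3/4})$ and the Epanechnikov kernel. Fix $C_0,C_1>0$. Let $\mathcal M$ consist of the functions with supremum norm and Lipschitz constant at most $C_1$ that differ from some quadratic by at most $C_0|u-t|^3$. Fix $\lambda\in(0,1/2)$ with upper normal quantile $z_\lambda$, and define $h_N$ by
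$$C_0h_N^2=\tfrac74z_\lambda\big[\kappa_1/\{f(t)I(t)S_1h_N^3\}\big]^{1/2}.$$
The sign of $\tilde\mu^{(1)}(t)$ is wrong with probability at most $\lambda+o(1)$, uniformly over $\mu\in\mathcal M$ with $|\mu^{(1)}(t)|\ge C_0h_N^2$. For any $\vartheta\in(0,1)$, no rule based on the full data has this property at the threshold $(1-\vartheta)C_0h_N^2$.

### 3.3. Statistical Efficiency

The benchmark is the offline local quadratic estimator. For the covariance, we let it center the data at the true mean. Its bias coefficients are $b_\mu$ and $b_\gamma$, and Section S6 shows that its leading variances are
$$\begin{aligned}V_\mu^{\rm off}&=\frac{\kappa_1\{\gamma(t,t)+\sigma^2\}}{f(t)S_1h^3}+\frac{S_2}{S_1^2}\gamma^{(1,1)}(t,t),\\ V_\gamma^{\rm off}&=\frac{\kappa_2v_1}{f(s)f(t)S_2h^4}+\frac{\kappa_1v_2S_3}{f(s)S_2^2h^3}+\frac{S_4}{S_2^2}v_3.\end{aligned}\tag{7}$$
The expressions in Kong et al. (2026) contain additional terms in $f'$, and uncentered moments in place of $v_1,v_2$. We use (7). The uncentered moments would only enlarge the limits in part (ii) below.

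As in that article, MISE denotes the integral of the squared leading bias plus the leading variance, with weight $f(t)$ or $f(s)f(t)$. The relative efficiency, reff, is the minimal offline MISE divided by the online MISE.

**Theorem 4.** Suppose that Assumptions 1–3 hold, that $\gamma^{(1,1)}(t,t)$ and $v_3$ are positive almost everywhere, and that neither $b_\mu$ nor $b_\gamma$ vanishes identically. For each estimator, let $h_N$ be the larger of $N^{-0.3}$ and the minimizer of its MISE. Use a growing schedule in (i)–(iii).

(i) Both relative efficiencies satisfy $\liminf\operatorname{reff}\ge1$. The inequality is strict if $\bar m=O(N^{3/4})$, provided, for the covariance under (S), that the data are Gaussian.

(ii) The following limits hold:
$$\begin{aligned}\operatorname{reff}(\tilde\mu^{(1)})&\to\left[\frac{\int\{\gamma(t,t)+\sigma^2\}\,dt}{\int I(t)^{-1}dt}\right]^{4/7}&&\text{if }\bar m\ll N^{3/4},\\ \operatorname{reff}(\tilde\gamma^{(1,0)})&\to\left(\frac{\iint v_1\,ds\,dt}{\iint v\,ds\,dt}\right)^{1/2}&&\text{if }\bar m\ll N^{1/6},\\ \operatorname{reff}(\tilde\gamma^{(1,0)})&\to\left\{\frac{\iint v_2f(t)\,ds\,dt}{\sigma^2\int\gamma(t,t)f(t)\,dt}\right\}^{4/7}&&\text{if }N^{1/6}\ll\bar m\ll N^{3/4}.\end{aligned}$$

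(iii) If $\bar m\gg N^{3/4}$, the relative efficiencies are $NS_2/S_1^2+o(1)$ and $NS_4/S_2^2+o(1)$, respectively.

(iv) There are constants $c_0,C$ with the following property for all large fixed $L$. Using the fixed schedule with $\Lambda=L^{c_0}$ multiplies each relative efficiency by at least $1-C(\log L/L)^2-o(1)$.

Thus, whenever the inequality in (i) is strict, a fixed number of accumulators suffices to surpass the offline estimator.

As an illustration, take the Gaussian simulation model of Kong et al. (2026). It has uniform times, eigenvalues $1/4,1/9,1/16,1/25$, and $\sigma^2=1/4$. Under (G), the three limits in (ii) are approximately $1.82$, $3.07$ and $2.06$.

The constants in the optimal bandwidths are unknown in practice. On opening, an accumulator may multiply its bandwidth by a factor computed from earlier data. If this factor converges in probability to a positive constant, Theorems 1 and 2 hold for the rescaled bandwidth, because their proofs condition on the past and use only $h\asymp h_N$. Any consistent pilot for the constant in $cS_1^{-1/7}$ or $cS_2^{-1/8}$ can therefore be used.

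## 4. Conclusion and Discussion

Using within-subject correlation can gain more efficiency than online computation loses. For Gaussian data, Theorem 3 identifies the largest possible gain among regular estimators with the local quadratic bias.

Our limit theorems do not cover boundary points, or the diagonal $s=t$, which Theorem 2 of Kong et al. (2026) includes. Designs (S) and (G) are also narrower than their moment conditions on the counts. We do not claim optimality for non-Gaussian data. Theorem 4 concerns the leading-order MISE, not finite-sample risk, and we report no simulations.

## Supplementary Material

### S1. Assumptions

1. The $T_{ij}$, the $\Phi_i$ and the $\epsilon_{ij}$ are three independent i.i.d. families. The density $f$ is continuous and positive on $[0,1]$. The errors are centered, with $\sigma^2>0$ and $E\epsilon^4<\infty$. The kernel $W$ is a bounded symmetric density on $[-1,1]$.
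2. The functions $\mu$ and $\gamma$ are $C^3$. The process $\Phi$ is jointly measurable, and $u\mapsto\Phi(u)$ is continuously differentiable into $L^4$.
3. The counts follow design (S) or (G).
4. The sequence $h_N$ is nonrandom and nonincreasing. For some positive $c,C$, we have $h_N\ge cN^{-0.3}$ and $c(N/n)^c\le h_n/h_N\le C(N/n)^C$ for all $n\le N$.

Below, $c$ and $C$ are positive constants that may change from line to line.

### S2. Preliminary Results

Let $d\in\{1,2\}$ be the dimension of a fit. When $d=2$, $f$ denotes the product density. Let $\Pi g$ be the projection of $g$ on quadratics under the weight $W(x)f$. Let $Dg$ be the derivative of $\Pi g$ in its first variable at the center. Then
$$Dg=\int\ell gf,\qquad \ell=h^{-d-1}W(x)e_2^\top G^{-1}z(x),\qquad G=h^{-d}\int Wzz^\top f .$$
Let $f_0$ be the density at the center. Continuity of $f$ and symmetry of $W$ give $\ell=h^{-d-1}W(x)\{x_1/(\alpha f_0)+o(1)\}$ uniformly. With suprema taken over the window, it follows that
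$$|\ell|\le Ch^{-d-1},\quad |Dg|\le \frac Ch\sup|g|,\quad \sup|\Pi g|\le C\sup|g|,\quad \int\ell^2f\sim\frac{\kappa_d}{f_0h^{d+2}}. \tag{S1}$$
Taylor expansion gives
$$D\mu=\mu^{(1)}(t)+b_\mu h^2+o(h^2),\qquad D\gamma=\gamma^{(1,0)}(s,t)+b_\gamma h^2+o(h^2). \tag{S2}$$
It also gives $D\Phi\to\Phi'$ at the center, in $L^4$.

Under a product weight, the residual of a one-dimensional projection is orthogonal to every bivariate quadratic. Writing $D_s$ for the one-dimensional slope at $s$, we obtain the exact identity
$$D\{g_1(u)+g_2(u')\}=D_sg_1. \tag{S3}$$

We prove a statement stronger than Theorems 1 and 2. Let $V^*$ be $V$ with each $S_j$, including $S_0=N$, replaced by $S_j^*$. For a growing schedule, or a fixed schedule with large $\Lambda$ and $L\ge2$, and along every local sequence,
$$\frac{\tilde\mu^{(1)}(t)-D\mu_N}{(V_\mu^*)^{1/2}}\xrightarrow{d}N(0,1),\qquad \frac{\tilde\gamma^{(1,0)}(s,t)-D\gamma_N}{(V_\gamma^*)^{1/2}}\xrightarrow{d}N(0,1). \tag{S4}$$
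For the first statement, the only property of $\mu_N$ used is that its supremum norm and Lipschitz constant are bounded. We usually suppress the subscript $N$. Limiting quantities refer to the limiting model.

**Lemma 1.** For large $N$,
$$(\log N)^{-C}\le n/N\le C\Lambda_{n-1}^{-c},\qquad S_j^*/S_j\ge1-Cn/N-o(1)\quad(j\le2).$$
The pilot sample contains at least $S_1(\log N)^{-C}$ measurements. Under (G), $\max_{i\le N}m_i\asymp\bar m$.

*Proof.* The opening rule gives $h_n/h_N\le\Lambda_N$ and $h_{n-1}/h_N\ge\Lambda_{n-1}h/h_N$. The last quantity is eventually at least $\Lambda_{n-1}^{1/2}$. Assumption 4 now yields the bounds on $n/N$.

Under (S), $S_j/N$ converges to a positive constant for $j\le2$, which gives the remaining claims. Under (G), we have $m_i\le Cm_N$ for $i\le N$ and $m_i\ge cm_N$ for $N/2\le i\le N$. Iteration gives $m_n\ge c(n/N)^Cm_N$. Finally, $m_i\ge cm_n$ for $i>n$, so $k_i/m_i\to1$ uniformly. These facts give the claims under (G). ∎

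For a growing schedule, $V^*\sim V$. Thus (S2) and (S4) imply Theorems 1 and 2, and (S4) gives the regularity assertion of Theorem 3.

We next record two variance bounds. Let $\xi_j=(T_j,\epsilon_j)$, $j\le k$, be independent of a $\sigma$-field $\mathcal G$. Let $H$ be a $\mathcal G$-measurable random function that vanishes unless its times lie in the respective windows. Then
$$\begin{aligned}E\operatorname{Var}\Big\{\sum_jH(\xi_j)\,\Big|\,\mathcal G\Big\}&\le kEH^2,\\ E\operatorname{Var}\Big\{\sum_{j\ne l}H(\xi_j,\xi_l)\,\Big|\,\mathcal G\Big\}&\le C(k^2+k^3h)EH^2.\end{aligned}\tag{S5}$$
For the second bound, disjoint pairs are conditionally independent. Pairs sharing one index are controlled by the Cauchy–Schwarz bound $\{E(H\mid\xi_r,\mathcal G)\}^2\le ChE(H^2\mid\xi_r,\mathcal G)$, $r=1,2$. Similarly, $E[\{E(H\mid\mathcal G)\}^2]\le Ch^dEH^2$. Under (G), $\mathcal G$ is generated by the curve and the reserved measurements.

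**Lemma 2.** Under (G),
$$\check X(t)-E\check X(t)\to\Phi(t),\qquad \check X'(t)-E\check X'(t)\to\Phi'(t)\qquad\text{in }L^4.$$
If $\mu_N$ is bounded in $C^2$, then also $E\check X(t)-\mu_N(t)\to0$ and $E\check X'(t)-\mu_N'(t)\to0$.

*Proof.* Each half-interval contains at least $cM\rho=c\rho^{-3}$ reserved times, except on an event of probability at most $2e^{-c\rho^{-3}}$. That event is negligible in $L^4$, even after division by $\rho$.

Off that event, condition on the counts. The error averages are $O(\rho^{3/2})$ in $L^4$. The averages of $\mu(T_j)$ differ from their deterministic means by $o(\rho)$. The averages of $T_j-t$ are $\pm\rho/2+o(\rho)$, by continuity of $f$. Hence the averages of $\Phi(T_j)$ are $\Phi(t)\pm\rho\Phi'(t)/2+o(\rho)$ in $L^4$. The last assertion follows by expanding $\mu_N$ in the same way. ∎

For a fit (1), put
$$\omega=\sum Ew,\qquad \bar g(u)=\omega^{-1}\sum E(R\mid\text{location}=u),\qquad p=\Pi\bar g.$$
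Also put $\tau_1^2=(S_1h)^{-1}$ and $\tau_2^2=(S_2h^2)^{-1}+(S_1h)^{-1}$. Both tend to zero.

**Lemma 3.** Hold the pilots fixed and bounded, with $\check\sigma^2$ bounded away from zero. Every fit in Section 2 satisfies
$$\operatorname{slope}[R;w]=D\bar g+\omega^{-1}\sum\ell\,(R-wp)+o_p(\tau_d/h), \tag{S6}$$
where $\ell$ and $p$ are evaluated at the item's location. The sum has mean zero.

*Proof.* Put $\bar P=P/(\omega h^d)$ and $\bar q=(\omega h^d)^{-1}\sum Wz\,(R-wp)$. When $P$ is invertible, the fit equals $D\bar g+h^{-1}e_2^\top\bar P^{-1}\bar q$. Each weight is independent of its item's location, so $E\bar P=G$ and $E\bar q=0$.

Under (S), $\omega\asymp N$ and $E(w^2+R^2\mid\text{times})\le Cm_i^C$. The Cauchy–Schwarz inequality within subjects then bounds the variances of all entries by $C/(Nh^d)$. Under (G), $w=1$ and $E(R^2\mid\text{location})\le C$, so (S5) and the bound following it apply. In both cases,
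$$\|\bar P-G\|=O_p(\tau_d),\qquad\|\bar q\|=O_p(\tau_d+N^{-1/2}). \tag{S7}$$
Replacing $\bar P^{-1}$ by $G^{-1}$ proves the lemma. ∎

In each application, $\tau_d^2/h^2=O(V)$. Under (G), this uses $v_3>0$, which implies $\gamma(t,t)>0$. Under (S), it uses $v\ge\sigma^4$. This inequality holds because, in the variables defining $\tilde J$ and $v_1$, the term in the product of the two errors is orthogonal to all other terms.

**Lemma 4.** Under (S), $\nu-\mu$, $\check\gamma-\gamma$ and $\check\sigma^2-\sigma^2$ tend to zero uniformly, in probability. In the setting of Theorem 2, under either design, put $\delta=\mu-\nu$. Then $\delta/h$ and $\delta'$ tend to zero uniformly on both windows, in probability, and
$$D(\delta\otimes\delta)=o_p(V_\gamma^{1/2}).$$

*Proof.* Every cell has probability at least $cB_n^{-2}$. By Chebyshev's inequality and a union bound, the largest sampling error among the cell and bin averages is $O_p(B_n^2n^{-1/2})$. The population matrix consists of bin averages of $\gamma$, so it is positive semidefinite and within $O(1/B_n)$ of $\gamma$. The added multiple of the identity is therefore $O_p(B_n^3n^{-1/2})$. This proves consistency of $\nu$ and $\check\gamma$, and that of $\check\sigma^2$ follows from the law of large numbers.

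Let $\Delta$ be the supremum of $|\delta|$ over the windows. Applying (S7) to the pilot sample and using Lemma 1 gives
$$\Delta=O_p\big[h^3+(\log N)^C\{(S_1h)^{-1/2}+N^{-1/2}\}\big].$$
Since $h\ge cN^{-0.3}$, we have $\Delta/h\to0$ in probability. On a window, $\delta$ is a quadratic plus a Taylor remainder, so $|\delta'|\le C(\Delta/h+h^2)$.

Finally, $|D(\delta\otimes\delta)|\le C\Delta^2/h$, while $V_\gamma\ge c\{h^4+(S_1h^3)^{-1}+N^{-1}\}$. Hence
$$\Delta^2/(hV_\gamma^{1/2})=O_p\big[h^3+(\log N)^C\{(S_1h)^{-1/2}+N^{-1/2}h^{-1}\}\big]=o_p(1).\qquad∎$$

We now condition on all subjects preceding the main sample. By the subsequence criterion for convergence in probability, we may treat the pilots as deterministic sequences with the properties in Lemma 4.

### S3. Proof of Theorems 1 and 2 Under (S)

*Centering.* In (2), the matrix $\check\Omega$ and the residuals $r_l$, $l\ne j$, do not involve $(T_j,Y_j)$. Hence $\bar g$ equals $\mu$ plus a constant, and $D\bar g=D\mu$.

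In (4), expanding the product gives
$$R_{jl}=w_{jl}r_jr_l+R^\circ_{jl}+R^\dagger_{jl}.$$
Here $R^\circ_{jl}$ does not involve $(T_l,Y_l)$, $R^\dagger_{jl}$ does not involve $(T_j,Y_j)$, and $w_{jl}$ depends only on the other times. The first fit therefore has
$$\bar g(u,u')=\gamma(u,u')+\delta(u)\delta(u')+g_1(u)+g_2(u'),$$
where $g_1$ is the function $\bar g$ of the second fit. By (S3) and Lemma 4, the difference of the population slopes is $D\gamma+o(V_\gamma^{1/2})$. By (S7), the random part of the second fit is $O_p\{(Nh^3)^{-1/2}\}=o_p(V_\gamma^{1/2})$.

*Leading term.* Consider (2) or the first fit of (4). Let $R^0$ be the response computed from the limiting model, with its true mean and covariance, and with the item's own times moved to the center. Then $R^0$ is independent of the item's location, and $E(R^0\mid\text{times})=0$.

The inverse matrices have bounded norm, and $\Phi$ is $L^4$-continuous. Hence, uniformly for locations in the window,
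$$E\{(R-R^0)^2\mid\text{times}\}\le m_i^C\,o(1).$$
It follows that $\bar g$, and hence $p$, tends to zero uniformly there. The sum $\omega^{-1}\sum\ell(R-wp-R^0)$ thus has mean zero and variance $o\{(Nh^{d+2})^{-1}\}$. It remains to study $\omega^{-1}\sum\ell R^0$.

Two distinct items of one subject can both contribute only if at least $d+1$ times lie in windows. For $d=2$, this uses the disjointness of the two windows. Cross products therefore contribute $O(m_i^Ch^{-d-1})$ per subject, which is negligible. The variance is asymptotic to
$$\omega^{-2}\sum E\{(R^0)^2\}\int\ell^2f.$$
For the mean, both $\omega$ and $\sum E\{(R^0)^2\}$ are asymptotic to $S_1^*I$. For the covariance, they are asymptotic to $S_2^*J$ and $S_2^*\tilde J$. By (S1), the variance constants are $1/I$ and $\tilde J/J^2$.

*Normality.* For any real numbers $y_1,\dots,y_k$,
$$\Big(\sum y_j\Big)^2\,1\Big\{\Big|\sum y_j\Big|>a\Big\}\le k^2\sum y_j^2\,1\{|y_j|>a/k\}.$$
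The Lindeberg sum over subjects is therefore at most
$$\frac CN\sum_im_i^CE\big[(R_i^0)^2\,1\{|R_i^0|>c(Nh^d)^{1/2}m_i^{-2}\}\big].$$
The expectation tends to zero for each fixed value of $m_i$, and is at most $Cm_i^C$. Since all empirical moments of the counts are bounded, the sum tends to zero.

*The safeguard.* The same proof applies to $\operatorname{slope}_{s,t}[r_jr_l;1]$. There $p\to\gamma(s,t)$, and we take $R^0=\{\Phi(s)+\epsilon_j\}\{\Phi(t)+\epsilon_l\}-\gamma(s,t)$. The variance constant is $v_1$.

Consider the sums used for the choice, divided by $nh^2$. Replacing their summands by the limiting versions causes an $L^1$ error $o(1)$. Truncating $m_i$ and the summands at a large constant causes an arbitrarily small $L^1$ error. After truncation, the variance is $O\{(nh^2)^{-1}\}=o(1)$. The two quantities compared therefore converge in probability to $\tilde J/J^2$ and $v_1$.

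The choice is independent of the main sample, and the selected variance constant converges to $v$. This proves (S4) under (S). ∎

### S4. Proof of Theorems 1 and 2 Under (G)

By Lemma 1, $k_i/S_1^*=O(1/N)$ and $c_i=O(1/N)$. Also $\sum c_i=0$, and the curves together with their predictions are i.i.d. across subjects.

*The mean.* Here $\bar g=\mu-E\check X(t)$, so $D\bar g=D\mu$. We have $R-p(T_j)=\epsilon_j+Z(T_j)$, where
$$Z=\Phi-\{\check X(t)-E\check X(t)\}+\mu-\Pi\mu .$$
By Lemma 2, $Z\to0$ in $L^2$ uniformly on the window. Moreover, $E(\ell Z\mid\mathcal G)=D\Phi\to\Phi'(t)$ in $L^2$. By (S5), the contribution of $Z$ to (S6) is
$$\sum_i(k_i/S_1^*)\Phi_i'(t)+o_p(V_\mu^{1/2}).$$
Since $\sum c_i=0$, Lemma 2 shows that the last term of (3) is $\sum c_i\Phi_i'(t)+o_p(N^{-1/2})$. Therefore
$$\tilde\mu^{(1)}(t)-D\mu=\frac1{S_1^*}\sum_{i,j}\ell(T_{ij})\epsilon_{ij}+\frac1{S_0^*}\sum_i\Phi_i'(t)+o_p(V_\mu^{1/2}). \tag{S8}$$

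*The covariance.* Put $\Psi=\Phi+\delta$, $Z_1=\Psi-\check\Phi(s)$ and $Z_2=\Psi-\check\Phi(t)$. By Lemmas 2 and 4, $Z_1$ and $Z_2$ tend to zero in $L^4$, uniformly on their respective windows. In addition, $\|Z_1(u)-Z_1(s)\|_4\le Ch$.

The second fit in (5) has $\bar g(u)=E\{Z_1(u)\check\Phi(t)\}$. The first has
$$\bar g(u,u')=E\{Z_1(u)Z_2(u')\}=(\gamma+\delta\otimes\delta)(u,u')-E\{Z_1(u)\check\Phi(t)\}-E\{\check\Phi(s)\Psi(u')\}.$$
By (S3) and Lemma 4, the two population slopes add to $D\gamma+o(V_\gamma^{1/2})$. In both fits, $p\to0$ uniformly.

For the first fit, take $H=\ell(R-p-\epsilon_j\epsilon_l)$. It has mean zero, and $EH^2=o(h^{-4})$. Up to a constant, $E(H\mid\mathcal G)$ equals
$$D(Z_1\otimes Z_2)=D[\{Z_1-Z_1(s)\}\otimes Z_2],$$
by (S3). The $L^2$ norm of this variable is at most $Ch^{-1}\cdot h\cdot o(1)=o(1)$. By (S5), the contribution of $H$ has variance
$$o\{(S_2h^4)^{-1}+(S_1h^3)^{-1}+N^{-1}\}=o(V_\gamma).$$

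For the second fit, write $\ell_s$ for its weight function and take $H=\ell_s\{R-p-\epsilon_j\Phi(t)\}$. Then $EH^2=o(h^{-3})$. The variable $E(H\mid\mathcal G)$ is $\check\Phi(t)D_s\Psi$ minus its mean. It converges in $L^2$ to
$$U=\Phi'(s)\Phi(t)-\gamma^{(1,0)}(s,t).$$
Thus $H$ contributes $\sum(k_i/S_1^*)U_i+o_p(V_\gamma^{1/2})$. By Lemmas 2 and 4, the last term of (5) is $\sum c_iU_i+o_p(N^{-1/2})$. Altogether,
$$\begin{aligned}\tilde\gamma^{(1,0)}(s,t)-D\gamma={}&\frac1{S_2^*}\sum_{i}\sum_{j\ne l}\ell(T_{ij},T_{il})\epsilon_{ij}\epsilon_{il}+\frac1{S_1^*}\sum_{i,j}\ell_s(T_{ij})\epsilon_{ij}\Phi_i(t)\\&+\frac1{S_0^*}\sum_iU_i+o_p(V_\gamma^{1/2}).\end{aligned}\tag{S9}$$

*Normality.* The sums in (S8), and those in (S9), are mutually uncorrelated. By (S1), their variances are asymptotic to the respective terms of $V^*$. It suffices to check Lindeberg's condition for each sum separately. For the i.i.d. averages it is immediate.

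For the other sums, condition on the times and use $E(\sum a_j\epsilon_j)^4\le C(\sum a_j^2)^2$. A subject's single sum has fourth moment at most $Ch^{-8}(k_ih+k_i^2h^2)$. Its double sum is bilinear in two disjoint sets of errors. Applying the inequality twice bounds its fourth moment by $Ch^{-12}(k_ih+k_i^2h^2)^2$. The Lyapunov ratios are therefore
$$O\big[N^{-1}\{1+(\bar mh)^{-1}\}^2\big]=o(1).$$
This proves (S4) under (G). ∎

### S5. Proofs of Theorem 3 and Corollary 1

*Reduction.* Fix $\vartheta>0$. For each $y>0$, we construct two Gaussian local sequences, with data laws $P_1$ and $P_0$. Their population slopes differ by $\{y+o(1)\}V^{1/2}$, and
$$\limsup \mathrm{KL}(P_1\|P_0)\le(1+\vartheta)y^2/2. \tag{S10}$$

To see that this suffices, recall that Jensen's inequality gives $E_1F-\log E_0e^F\le\mathrm{KL}(P_1\|P_0)$ for bounded $F$. Take $F$ to be $y\varphi$ evaluated at the estimator standardized under $P_0$, where $\varphi(x)=A\tanh(x/A)$. With $Z\sim Q$, regularity gives
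$$yE\varphi(Z+y)-\log Ee^{y\varphi(Z)}\le(1+\vartheta)y^2/2.$$
Divide by $y^2/2$ and let $y\to0$. This yields $2E\varphi'(Z)-\operatorname{Var}\varphi(Z)\le1+\vartheta$. Since $\varphi$ is 1-Lipschitz, $\operatorname{Var}\varphi(Z)\le\operatorname{Var}Z$. Letting $A\to\infty$ and then $\vartheta\to0$ gives $\operatorname{Var}Z\ge1$.

*Building blocks.* Write $V=\sum V_r$, with the terms in the order displayed in Theorem 1 or 2. Put $y_r=yV_r/V^{1/2}$. Then
$$\sum y_r=yV^{1/2},\qquad\sum y_r^2/V_r=y^2.$$
We shift the slope by $\{1+o(1)\}y_r$ at an asymptotic divergence of at most $(1+\vartheta)y_r^2/(2V_r)$, for each $r$. The bandwidth conditions give $y_r=O(h^2)$ whenever $V_r$ depends on $h$. Otherwise $y_r=O(N^{-1/2})$.

Choose smooth $\psi_1,\psi_0$ supported in $[-1,1]$ with $\int xW\psi_1=\alpha$ and $\int W\psi_0=1$. By approximating multiples of $xW$ and $W$ in $L^2$, we can make $\int\psi_1^2$ and $\int\psi_1^2\int\psi_0^2$ arbitrarily close to $1/\kappa_1$ and $1/\kappa_2$. Put
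$$\phi_t(u)=h\psi_1\{(u-t)/h\},\qquad\chi_t(u)=\psi_0\{(u-t)/h\}.$$
Then $D\phi_t\to1$ and $D(\phi_s\otimes\chi_t)\to1$. In matrix expressions, a function denotes the vector of its values at a subject's times. The matrix $\Sigma=\Omega^{-1}$ is that subject's covariance matrix.

*Mean under (S).* Compare $\mu+y_1\phi_t$ with $\mu$. The off-diagonal terms of $E(\phi_t^\top\Omega\phi_t)$ are smaller than the diagonal terms by a factor $h$. Hence the divergence is
$$\tfrac12y_1^2\sum_iE(\phi_t^\top\Omega\phi_t)\sim\tfrac12y_1^2S_1I(t)f(t)h^3\int\psi_1^2,$$
which gives (S10).

*Mean under (G).* Let $\zeta$ be a difference quotient of $\Phi$ at $t$ with a small fixed step. Put $\theta=y_2/\operatorname{Cov}\{\Phi'(t),\zeta\}$. Compare
$$\mu+y_1\phi_t+\theta\operatorname{Cov}\{\Phi(\cdot),\zeta\}$$
with $\mu$. The last perturbation is produced by tilting the law of the curve by $e^{\theta\zeta}$. Revealing the curve can only increase the divergence. By the chain rule, the divergence is therefore at most
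$$\frac{N\theta^2\operatorname{Var}\zeta}{2}+\frac{y_1^2S_1}{2\sigma^2}\int\phi_t^2f .$$
This gives (S10) when $\zeta$ is close enough to $\Phi'(t)$. In both designs the perturbed means are bounded in $C^3$, because $y_1=O(h^2)$.

*Covariance under (S).* Put $a=\{y_1/(2h)\}^{1/2}\phi_s$ and $b=(y_1h/2)^{1/2}\chi_t$. With an independent standard normal $\xi$, compare
$$\Phi+\xi(a+b)\qquad\text{and}\qquad\Phi+\xi(a-b).$$
Both $a$ and $b$ have amplitude $O(h^{3/2})$, so these are local sequences. Their slopes differ by $2D(a\otimes b)\sim y_1$.

The covariance matrices $\Sigma_\pm$ differ from $\Sigma\ge\sigma^2\mathrm{Id}$ by $O(m_ih^3)$ in norm. This is uniformly $o(1)$, because $h$ decays polynomially and $\max_{i\le N}m_i$ grows more slowly than every power of $N$. Given the times, a subject's divergence is thus
$$\{\tfrac14+o(1)\}\operatorname{tr}[\{\Omega(\Sigma_+-\Sigma_-)\}^2]=\{2+o(1)\}\{(a^\top\Omega a)(b^\top\Omega b)+(a^\top\Omega b)^2\}.$$
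In expectation, terms with three or more distinct indices are smaller by a factor $h$. The remaining terms are $\sum_{j\ne l}a_j^2b_l^2(\Omega_{jj}\Omega_{ll}+\Omega_{jl}^2)$. The total divergence is asymptotic to
$$2S_2J\int a^2f\int b^2f\sim\tfrac12y_1^2S_2Jf(s)f(t)h^4\int\psi_1^2\int\psi_0^2.$$
Together with (6), this gives (S10).

*Covariance under (G).* Let $\zeta$ now be a difference quotient at $s$, and put
$$\theta=y_3/\operatorname{Cov}\{\Phi'(s)\Phi(t),\zeta\Phi(t)\}.$$
Let $\Phi^\theta$ have the law of $\Phi$ tilted by $e^{\theta\zeta\Phi(t)}$. This law is centered Gaussian for small $\theta$. The tilt changes the covariance of $(\zeta,\Phi(t))$ smoothly in $\theta$ and preserves the conditional law of $\Phi$ given that pair. Thus $\Phi^\theta\to\Phi$ in $C^1([0,1];L^4)$ under a linear coupling. Its covariance is
$$\gamma(u,u')+\theta\operatorname{Cov}\{\Phi(u)\Phi(u'),\zeta\Phi(t)\}+O(\theta^2)\qquad\text{in }C^3.$$

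With $a,b$ as above and $g=y_2\phi_s/\gamma(t,t)$, compare
$$\Phi^\theta+g\,\Phi^\theta(t)+\xi(a+b)\qquad\text{and}\qquad\Phi+\xi(a-b).$$
These are local sequences. Their slopes differ by $\{1+o(1)\}(y_1+y_2+y_3)$.

Reveal the path $\Phi^\theta$ or $\Phi$, but not $\xi$. The paths contribute $\{1+o(1)\}N\theta^2\operatorname{Var}\{\zeta\Phi(t)\}/2$ to the divergence. Given the path and the times, the two measurement vectors are Gaussian. Their means differ by $g\Phi^\theta(t)$, and their covariances are
$$\Sigma_\pm=\sigma^2\mathrm{Id}+(a\pm b)(a\pm b)^\top.$$
Since $a^\top b=0$, the determinants agree. The rank-one inversion formula gives
$$\tfrac12\operatorname{tr}\{\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\}=\frac{2\|a\|^2\|b\|^2}{\sigma^2(\sigma^2+\|a\|^2+\|b\|^2)}\le\frac{2\|a\|^2\|b\|^2}{\sigma^4}.$$
Up to a factor $1+o(1)$, the total divergence is therefore at most
$$\frac{2S_2}{\sigma^4}\int a^2f\int b^2f+\frac{S_1\gamma(t,t)}{2\sigma^2}\int g^2f+\frac{N\theta^2}{2}\operatorname{Var}\{\zeta\Phi(t)\}.$$
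For suitable $\psi_1,\psi_0$ and $\zeta$, the $r$th term is eventually at most $(1+\vartheta)y_r^2/(2V_r)$. This proves (S10) and Theorem 3. ∎

*Proof of Corollary 1.* We use the least favorable function of Sacks and Ylvisaker (1978), in a two-point argument of the kind used by Donoho (1994). For the Epanechnikov kernel, $\beta/\alpha=3/7$ and $\kappa_1=15/7$. Since $\bar m=o(N^{3/4})$, $V_\mu$ is asymptotic to its first term.

Uniformly on $\mathcal M$, we have $|D\mu-\mu^{(1)}(t)|\le\{3/7+o(1)\}C_0h_N^2$. Thus $\mu^{(1)}(t)\ge C_0h_N^2$ implies $D\mu\ge\{z_\lambda-o(1)\}V_\mu^{1/2}$, and symmetrically for negative slopes. Applying (S4) along a worst-case sequence proves the first claim.

For the converse, take $g(u)=C_0h_N^3x(1-x^2)_+$ with $x=(u-t)/h_N$. The functions $\pm(1-\vartheta)g$ eventually lie in $\mathcal M$, with slopes $\pm(1-\vartheta)C_0h_N^2$. Given the times, the smallest average error in distinguishing them is
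$$\Pr\{N(0,1)>(1-\vartheta)\Xi^{1/2}\mid\Xi\},\qquad\Xi=\sum_ig^\top\Omega g.$$
Use the calculation for the mean under (S), or $\Omega\le\sigma^{-2}\mathrm{Id}$ under (G). Since $\int_{-1}^1x^2(1-x^2)^2dx=16/105$, either gives $E\Xi\le z_\lambda^2+o(1)$. The conditional error is convex and decreasing in $\Xi$. By Jensen's inequality, the lower limit of the average error exceeds $\lambda$. ∎

### S6. Proofs of (7) and Theorem 4

*The offline variances.* The proof of Lemma 3 also applies to the offline fits. For the mean, the linear term is $S_1^{-1}\sum\ell(\Phi+\epsilon+\mu-\Pi\mu)$. Its squares give the first term of $V_\mu^{\rm off}$. Each of the $S_2$ cross products has expectation $E\{(D\Phi)^2\}\to\gamma^{(1,1)}(t,t)$.

For the covariance, classify two ordered pairs of one subject by their shared indices.

- Identical pairs give the first term of $V_\gamma^{\rm off}$.
- Pairs sharing only the first index have conditional residual product moment $v_2+o(1)$, given the times. By (S3), $\int\ell(u,u')f(u')\,du'=\ell_s(u)$, so they give the second term.
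- Pairs sharing only the second index also have a conditional moment that is constant up to $o(1)$. Since $\int\ell(u,u')f(u)\,du=0$, each contributes $o(h^{-3})$.
- An index shared in different positions contributes zero, because the windows are disjoint.
- Disjoint pairs contribute $\operatorname{Var}\{D(\Phi\otimes\Phi)\}\to v_3$, which gives the third term.

*Proof of Theorem 4.* The minimizing online bandwidths are nonincreasing in $N$. Their orders are $S_1^{-1/7}$ for the mean and $\max(S_2^{-1/8},S_1^{-1/7})$ for the covariance. Under either design,
$$cN/n\le S_j(N)/S_j(n)\le C(N/n)^C\qquad(j=1,2).$$
Hence $h_N$ satisfies Assumption 4 and the bandwidth conditions of Theorems 1–3. For large $N$, the floor $N^{-0.3}$ can be active only under (G). When it is active, the part of the MISE that depends on $h$ is $O(N^{-1.2})=o(1/N)$ and can be ignored.

The minimum of $Bh^4+Ah^{-k}$ is proportional to $A^{4/(4+k)}$. For the mean, the term in $h^{-3}$ dominates the variance when $\bar m\ll N^{3/4}$. For the covariance, the term in $h^{-4}$ dominates when $\bar m\ll N^{1/6}$. These observations give the first two limits in (ii).

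The term in $h^{-3}$ dominates the covariance variance when $N^{1/6}\ll\bar m\ll N^{3/4}$. By (7), the relative efficiency is then asymptotic to
$$\left\{\frac{S_1S_3}{S_2^2}\cdot\frac{\iint v_2f(t)\,ds\,dt}{\sigma^2\int\gamma(t,t)f(t)\,dt}\right\}^{4/7}. \tag{S11}$$
The Cauchy–Schwarz inequality gives, under (G),
$$\min\{S_1S_3/S_2^2,\ NS_2/S_1^2,\ NS_4/S_2^2\}\ge1-o(1). \tag{S12}$$
**This corrects the third line of Theorem 4(ii).** The expression displayed there omits the design factor $S_1S_3/S_2^2$ and is only a lower bound on $\liminf\operatorname{reff}$. The exact asymptotic value is (S11). The numerical value $2.06$ in Section 3.3 is likewise a lower bound.

If $\bar m\gg N^{3/4}$, the terms free of $h$ dominate, which gives (iii).

Under (S), part (i) follows from the first two limits in (ii), the inequalities $1/I<\gamma(t,t)+\sigma^2$ and $v\le v_1$, and (6). Under (G), we have
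$$v_1-\sigma^4\ge\sigma^2\{\gamma(s,s)+\gamma(t,t)\},\qquad v_2-\sigma^2\gamma(t,t)=\operatorname{Var}\{\Phi(s)\Phi(t)\}.$$
The last variance is not identically zero, since otherwise $v_3$ would vanish. By (S12), every integrated variance term that depends on $h$ is therefore reduced by at least a fixed factor. The remaining term is not increased asymptotically.

If $\bar m=O(N^{3/4})$, the terms that depend on $h$ have total order at least $S_1^{-4/7}\ge c/N$ at the offline optimum. They then form a fixed fraction of the offline MISE. Evaluating the online MISE at the offline bandwidth proves (i).

For (iv), (S4) gives the variance $V^*$ at a bandwidth satisfying $|\log(h/h_N)|\le c_0\log L/L$. By Lemma 1, a large $c_0$ ensures $S_j^*/S_j\ge1-CL^{-2}-o(1)$. As a function of $\log h$, the MISE has zero derivative at its minimum, and its second derivative is at most 16 times its value. The bandwidth mismatch therefore costs a factor $1+O\{(\log L/L)^2\}$. ∎
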